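# A short proof of necessary optimality conditions for set-constrained problems under 2-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the first- and second-order multiplier rules of Arutyunov, Avakov and Izmailov. They concern smooth problems in Banach spaces with a constraint $F(x)\in Q$, where $Q$ is closed and convex and $F$ is 2-regular in a critical direction. Both rules are obtained from one approximate separation inequality, without metric regularity or an estimate of the distance to the feasible set. Our $\sigma$-term contains a factor $1/3$ which the original argument produces but the original manuscript omits from its statement. We show by an example that the statement without this factor is false in general. We also derive that statement under additional assumptions, for instance when the radial cone to $Q$ is closed.

**Keywords** Abnormal problem · 2-regularity · Optimality condition · Sigma-term · Ekeland's variational principle

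**Mathematics Subject Classification (2020)** 49K27 · 90C30 · 90C48

## 1 Introduction

Consider the problem

$$
\text{minimize } f(x)\quad\text{subject to } F(x)\in Q, \tag{1}
$$

where $X$ and $Y$ are Banach spaces, $f:X\to\mathbf R$ and $F:X\to Y$ are smooth in the sense stated below, and $Q\subset Y$ is closed and convex. The classical multiplier rules [6, Chapter 3] hold at a local solution $\bar x$ under Robinson's constraint qualification

$$
0\in\operatorname{int}\,(F(\bar x)+\operatorname{im}F'(\bar x)-Q). \tag{2}
$$

To treat equality constraints violating (2), Avakov [2,3] used 2-regularity in a direction $h$, together with the function

$$
L_2(x,h,\lambda^1,\lambda^2)=f(x)+\langle\lambda^1,F(x)\rangle+\langle\lambda^2,F'(x)h\rangle. \tag{3}
$$

Arutyunov, Avakov and Izmailov [1] carried this theory over to an arbitrary closed convex $Q$; see also [4] for mathematical programs. Their main result is a second-order condition with a $\sigma$-term [1, Theorem 6], which builds on the first-order conditions [1, Theorems 3 and 4].

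The proof in [1] starts from a uniform perturbation result for metric regularity and derives an estimate of the distance to the feasible set. Two different constructions of feasible points then give primal conditions. These are dualized by means of the classical multiplier rule, a Farkas-type lemma, and a recession property of third-order tangent sets.

We prove the same three theorems without these steps. Optimality means that the image of a small ball near $\bar x+th$ misses a certain convex set. This image is nearly convex, so the two sets can be nearly separated. The separating functional gives one approximate multiplier $\mu$. The two multipliers in (3) are then its limits at two scales: $\lambda^2$ is a limit of $t\mu$, and $\lambda^1$ is a limit of $\mu$ on a subspace. The only role of 2-regularity is to bound these quantities. Apart from Taylor's formula, we use only Ekeland's principle and the Hahn–Banach, Banach–Steinhaus and Banach–Alaoglu theorems.

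One correction is needed. Formula (84) in the manuscript of [1] evaluates the $\sigma$-term at $(\lambda^1,\lambda^2)$, whereas the proof given there yields $(\lambda^1,\frac13\lambda^2)$. We prove the latter form with no additional assumptions. The printed form is false in general (Example 1), and Proposition 1 gives conditions under which it follows from ours.

Several of the ideas have precedents.

- Deriving multiplier rules from a variational principle goes back to Ekeland [7].
- Closest in spirit to our separation step are Gfrerer's necessary conditions [9,10], which are expressed through functionals that nearly separate linearizations at nearby points. We claim no novelty for the principle behind Lemma 2.
- Degenerate problems are treated through metric pseudo-regularity in [11]. In finite dimensions, Benko and Mehlitz [5] obtain two-multiplier conditions from unbounded sequences of approximate multipliers.
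- A dual description of 2-regularity for finite-dimensional equations appears in [12].
- The last step in the proof of Theorem 2 is the standard minimax argument [8].

Our contribution is the resulting short proof for general $Q$ in Banach spaces, including the $\sigma$-term. We are not aware of a proof in this generality other than the one in [1].

Sections 2 and 3 provide a bound for multipliers and the separation lemma. Section 4 combines them. The first- and second-order conditions follow in Sections 5 and 6, and Section 7 contains the example.

We write $B_r(x)$ for the closed ball, $K^\circ$ for the polar of a cone $K$, and $\sigma(\lambda,S)=\sup_{y\in S}\langle\lambda,y\rangle$, with $\sigma(\lambda,\emptyset)=-\infty$. For a convex set $S$ and $y\in S$, the radial and normal cones are $R_S(y)=\bigcup_{\beta>0}\beta(S-y)$ and $N_S(y)=(R_S(y))^\circ$. Assertions involving an index $k$ are meant for all large $k$, and $a_k\le o(r_k)$ means $\limsup a_k/r_k\le0$.

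## 2 2-regularity in dual form

Throughout, $\bar x$ is feasible in (1), and derivatives are taken in the Fréchet sense. We assume that $f$ is differentiable at $\bar x$, that $F'$ exists and is Lipschitz-continuous near $\bar x$, and that $F''(\bar x)$ exists. These assumptions follow from those of [1], where $F''$ is Lipschitz-continuous near $\bar x$.

In the lemmas and in all proofs, we translate the data so that $\bar x=0$, $f(\bar x)=0$ and $F(\bar x)=0\in Q$. For a given $h\in X$, we put

$$
l=f'(\bar x),\qquad A=F'(\bar x),\qquad H=F''(\bar x)[h,\cdot\,].
$$

There is $\kappa>0$ such that, for all $x$ and $z$ near $\bar x$,

$$
\|F(x)-F(z)-F'(z)(x-z)\|\le\kappa\|x-z\|^2. \tag{4}
$$

**Definition 1** ([1]) We call $F$ *2-regular at $\bar x$ with respect to $Q$ in the direction $h$* if

$$
0\in\operatorname{int}\big(F(\bar x)+\operatorname{im}F'(\bar x)+F''(\bar x)[h,(F'(\bar x))^{-1}(Q-F(\bar x))]-Q\big). \tag{5}
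$$

Let $M$ be a linear subspace of $Y$ such that

$$
\operatorname{im}F'(\bar x)\subset M\subset\operatorname{im}F'(\bar x)-R_Q(F(\bar x)). \tag{6}
$$

For now $M$ need not be closed, so $M=\operatorname{im}A$ is always allowed. Since $A$ maps into $M$, the functional $A^*\lambda^1$ is defined for $\lambda^1\in M^*$. For $(\lambda^1,\lambda^2)\in M^*\times Y^*$, set

$$
p(\lambda^1,\lambda^2)=\|A^*\lambda^1+H^*\lambda^2\|+\|A^*\lambda^2\|+\sigma(\lambda^1,Q\cap M)+\sigma(\lambda^2,Q).
$$

All four terms are nonnegative, because $0\in Q$.

**Lemma 1** *Let (5) and (6) hold. Then there is $c>0$ such that $\|\lambda^2\|\le c\,p(\lambda^1,\lambda^2)$ on $M^*\times Y^*$. If $M$ is closed, $c$ can be chosen so that also $\|\lambda^1\|\le c\,p(\lambda^1,\lambda^2)$.*

*Proof* By positive homogeneity, it suffices to bound the pairs with $p(\lambda^1,\lambda^2)\le1$. By (5), each $y$ near $0$ has the form $y=Ax+H\xi-q$ with $q\in Q$ and $A\xi\in Q\cap M$. Hence

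$$
\begin{aligned}
\langle\lambda^2,y\rangle&=\langle A^*\lambda^2,x\rangle+\langle A^*\lambda^1+H^*\lambda^2,\xi\rangle-\langle\lambda^1,A\xi\rangle-\langle\lambda^2,q\rangle\\
&\ge-\|x\|-\|\xi\|-1.
\end{aligned}
$$

The same argument applies to $-y$. The functionals $\lambda^2$ are thus pointwise bounded, and so bounded in norm by the Banach–Steinhaus theorem. Consequently $\|A^*\lambda^1\|\le c_1$ for some constant $c_1$.

By (6), each $y\in M$ has the form $y=Ax-\beta q$ with $\beta>0$ and $q\in Q$, and necessarily $q\in M$. Therefore $\langle\lambda^1,y\rangle\ge-c_1\|x\|-\beta$. If $M$ is closed, the Banach–Steinhaus theorem on $M$ bounds $\|\lambda^1\|$ in the same way. □

## 3 An auxiliary result

We use Ekeland's principle [7] in the following form. If $\varphi$ is continuous and bounded below on a nonempty closed set $\Omega\subset X$, and $\varepsilon>0$, then some $z\in\Omega$ satisfies $\varphi(x)\ge\varphi(z)-\varepsilon\|x-z\|$ for all $x\in\Omega$.

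**Lemma 2** *Let $Z$ be a normed space, let $a,d>0$, and let $\Omega\subset X$ and $K\subset Z$ be nonempty closed convex sets with $\operatorname{diam}\Omega\le d$. Let $\Phi:X\to Z$ be differentiable at each point of $\Omega$, with*

$$
\|\Phi(x)-\Phi(z)-\Phi'(z)(x-z)\|\le a\|x-z\|^2\quad\forall\,x,z\in\Omega.
$$

*If $\Phi(\Omega)\cap K=\emptyset$, then there is $\nu\in Z^*$ with $\|\nu\|=1$ such that*

$$
\langle\nu,\Phi(x)-y\rangle\ge-3ad^2\quad\forall\,x\in\Omega,\ \forall\,y\in K.
$$

*Proof* Apply Ekeland's principle to $\varphi(x)=\operatorname{dist}(\Phi(x),K)$ with $\varepsilon=ad$, and let $z$ be the resulting point. Since $\varphi(z)>0$, we can fix $\tau\in(0,1]$ such that $\rho=\varphi(z)-2\tau ad^2>0$. For every $x\in\Omega$,

$$
\operatorname{dist}\big(\Phi(z)+\tau\Phi'(z)(x-z),K\big)\ge\varphi(z+\tau(x-z))-a\tau^2d^2\ge\rho.
$$

The convex set $\Phi(z)+\tau\Phi'(z)(\Omega-z)-K$ therefore misses the open ball of radius $\rho$ about $0$. Separating these two sets gives $\nu$ with $\|\nu\|=1$ and

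$$
\gamma+\tau\langle\nu,\Phi'(z)(x-z)\rangle\ge\rho\quad\forall\,x\in\Omega,\qquad\text{where }\gamma=\inf_{y\in K}\langle\nu,\Phi(z)-y\rangle.
$$

Taking $x=z$ shows that $\gamma>0$. Since $\gamma\le\varphi(z)$, we also have $\langle\nu,\Phi'(z)(x-z)\rangle\ge-2ad^2$ on $\Omega$. Hence, for $x\in\Omega$ and $y\in K$,

$$
\langle\nu,\Phi(x)-y\rangle\ge\gamma+\langle\nu,\Phi'(z)(x-z)\rangle-ad^2\ge-3ad^2.\qquad\square
$$

## 4 Approximate multipliers

The next lemma serves for both orders. Only the choice of the sequences will differ.

**Lemma 3** *Let $\bar x=0$ be a local solution of (1), and let (5) hold. Suppose that $t_k>0$, $r_k>0$, $\eta_k\in\mathbf R$ and $x^k\in X$ satisfy*

$$
t_k\to0,\qquad r_k=o(t_k),\qquad x^k=t_kh+o(t_k), \tag{7}
$$

$$
f(x)<\langle l,x\rangle+\eta_k\quad\forall\,x\in B_{r_k}(x^k), \tag{8}
$$

$$
\langle l,x^k\rangle+\eta_k\le o(r_k),\qquad\operatorname{dist}(F(x^k),Q)=o(t_kr_k). \tag{9}
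$$

*Then there are $\mu^k\in Y^*$ and $C>0$ such that*

$$
t_k\|\mu^k\|\le C,\qquad\|l+A^*\mu^k+t_kH^*\mu^k\|\to0,\qquad\sigma(\mu^k,Q)\to0, \tag{10}
$$

$$
\langle l,x\rangle+\eta_k+\langle\mu^k,F(x)-q\rangle\ge-Cr_k^2/t_k\quad\forall\,x\in B_{r_k}(x^k),\ \forall\,q\in Q. \tag{11}
$$

*Proof* By (8) and local optimality, the image of $\Omega=B_{r_k}(x^k)$ under

$$
\Phi(x)=(\langle l,x\rangle+\eta_k,\ F(x))
$$

misses $K=(-\infty,0]\times Q$. Give $\mathbf R\times Y$ the norm $\|(s,y)\|=\max\{|s|,\|y\|/t_k\}$. By (4), Lemma 2 applies with $a=\kappa/t_k$ and $d=2r_k$. It gives $(\alpha_k,\nu^k)\in\mathbf R\times Y^*$ with $|\alpha_k|+t_k\|\nu^k\|=1$ and

$$
\alpha_k(\langle l,x\rangle+\eta_k)+\langle\nu^k,F(x)-q\rangle\ge-12\kappa r_k^2/t_k\quad\forall\,x\in B_{r_k}(x^k),\ \forall\,q\in Q. \tag{12}
$$

Here $\alpha_k\ge0$, because the first factor of $K$ is $(-\infty,0]$. The right-hand side of (12) is $o(r_k)$.

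We first vary $x$ in (12). Choose $q^k\in Q$ with $F(x^k)-q^k=o(t_kr_k)$. Since $F'(x^k)=A+t_kH+o(t_k)$, estimate (4) gives

$$
F(x^k+r_k\xi)-q^k=r_k(A+t_kH)\xi+o(t_kr_k)
$$

uniformly in $\xi\in B_1(0)$. Insert $x=x^k+r_k\xi$ and $q=q^k$ in (12), use (9), divide by $r_k$, and take the infimum over $\xi$. This yields

$$
\|\alpha_kl+A^*\nu^k+t_kH^*\nu^k\|\to0. \tag{13}
$$

In particular, $\{A^*\nu^k\}$ is bounded.

Next we fix $x=x^k$ and vary $q$. Since $F(x^k)=Ax^k+O(t_k^2)$,

$$
0\le\sigma(\nu^k,Q)\le\langle\nu^k,F(x^k)\rangle+o(r_k)=\langle A^*\nu^k,x^k\rangle+O(t_k)\to0. \tag{14}
$$

By (13), (14) and Lemma 1 with $M=\operatorname{im}A$,

$$
1-\alpha_k=\|t_k\nu^k\|\le c\,p(\nu^k|_M,t_k\nu^k)\le c\,\alpha_k\|l\|+o(1).
$$

Thus $\liminf\alpha_k>0$. For $\mu^k=\nu^k/\alpha_k$, relations (12)–(14) give (10) and (11). □

To pass to the limit, define for each closed subspace $M$ satisfying (6) the set

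$$
\Lambda(h;M)=\left\{(\lambda^1,\lambda^2)\in M^*\times Y^*\ \middle|\ 
\begin{array}{l}
l+A^*\lambda^1+H^*\lambda^2=0,\quad A^*\lambda^2=0,\\
\lambda^1\le0\text{ on }Q\cap M,\quad\lambda^2\le0\text{ on }Q
\end{array}\right\}.
$$

It is convex and weakly\* closed, and $p=\|l\|$ on it. Under (5) it is therefore weakly\* compact, by Lemma 1 and the Banach–Alaoglu theorem.

**Lemma 4** *Let (5) and (10) hold, where $0<t_k\to0$. Then $\{t_k\mu^k\}$ has a weak\* cluster point $\lambda^2$ such that*

$$
-l-H^*\lambda^2\in(A^{-1}(R_Q(0)))^\circ,\qquad A^*\lambda^2=0,\qquad\lambda^2\in N_Q(0).
$$

*For every closed subspace $M$ satisfying (6), the sequence $\{(\mu^k|_M,t_k\mu^k)\}$ has a weak\* cluster point $(\lambda^1,\lambda^2)\in\Lambda(h;M)$ with this same $\lambda^2$.*

*Proof* Take a subnet along which the bounded sequence $\{t_k\mu^k\}$ converges weakly\* to some $\lambda^2$. By (10), $A^*(t_k\mu^k)\to0$ and $\sigma(t_k\mu^k,Q)\to0$. Hence $A^*\lambda^2=0$ and $\lambda^2\le0$ on $Q$. If $A\xi=\beta q$ with $\beta>0$ and $q\in Q$, then along the subnet

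$$
\langle-l-H^*\lambda^2,\xi\rangle=\lim\langle\mu^k,A\xi\rangle\le\lim\beta\,\sigma(\mu^k,Q)=0.
$$

Given $M$, we have $p(\mu^k|_M,t_k\mu^k)\to\|l\|$, so $\{\mu^k|_M\}$ is bounded by Lemma 1. Along a further subnet it converges weakly\* to some $\lambda^1$. By (10), $(\lambda^1,\lambda^2)\in\Lambda(h;M)$. □

## 5 "First-order" necessary conditions

As in [1], let $\bar C_2(\bar x)$ consist of all $h\in X$ such that $\langle f'(\bar x),h\rangle\le0$, condition (5) holds, and

$$
\operatorname{dist}\Big(F(\bar x)+t_kF'(\bar x)(h+u^k)+\tfrac12t_k^2F''(\bar x)[h,h],\ Q\Big)=o(t_k^2) \tag{15}
$$

for some sequences $0<t_k\to0$ and $u^k\to0$ in $X$. The following theorem combines Theorems 3 and 4 of [1].

**Theorem 1** *Under the assumptions of Section 2, let $\bar x$ be a local solution of (1), and let $h\in\bar C_2(\bar x)$. Then there is $\lambda^2\in Y^*$ such that*

$$
-f'(\bar x)-(F''(\bar x)[h])^*\lambda^2\in\big((F'(\bar x))^{-1}(R_Q(F(\bar x)))\big)^\circ,
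$$

$$
(F'(\bar x))^*\lambda^2=0,\qquad\lambda^2\in N_Q(F(\bar x)). \tag{16}
$$

*With this $\lambda^2$, for every closed subspace $M$ satisfying (6) there is $\lambda^1\in Y^*$ such that*

$$
\frac{\partial L_2}{\partial x}(\bar x,h,\lambda^1,\lambda^2)=0,\qquad\lambda^1\in N_{Q\cap(F(\bar x)+M)}(F(\bar x)). \tag{17}
$$

*Proof* Take $t_k$ and $u^k$ from (15), and put $x^k=t_k(h+u^k)$. By Taylor's formula, $\operatorname{dist}(F(x^k),Q)=o(t_k^2)$. Since $f$ is differentiable at $0$, there are $\eta_k=o(t_k)$ such that $f(x)<\langle l,x\rangle+\eta_k$ on $B_{t_k}(x^k)$. As $\langle l,h\rangle\le0$,

$$
\delta_k=\max\left\{t_k,\ \frac{\langle l,x^k\rangle+\eta_k}{t_k},\ \frac{\operatorname{dist}(F(x^k),Q)}{t_k^2}\right\}\to0.
$$

Hence (7)–(9) hold with $r_k=t_k\sqrt{\delta_k}$. Apply Lemmas 3 and 4, and extend $\lambda^1$ from $M$ to $Y$ by the Hahn–Banach theorem. □

## 6 "Second-order" necessary conditions

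Following [1, (82)], let $\mathcal T^3(h;M)$ be the set of pairs $(w^1,w^2)\in(F''(\bar x)[h,h]+M)\times Y$ for which there are $0<t_k\to0$, $u^k\to0$ in $X$, and $q^k\in Q$ with

$$
q^k=F(\bar x)+t_kF'(\bar x)h+\tfrac12t_k^2\big(w^1+F'(\bar x)u^k\big)+\tfrac16t_k^3w^2+o(t_k^3). \tag{18}
$$

We now prove [1, Theorem 6], with the $\sigma$-term corrected as explained in Section 1.

**Theorem 2** *Let $\bar x$ be a local solution of (1), with $f$ twice and $F$ three times differentiable at $\bar x$. Let $M$ be a closed subspace satisfying (6), let $h\in\bar C_2(\bar x)$, and let $\mathcal T\subset\mathcal T^3(h;M)$ be convex. Then there are $\lambda^1,\lambda^2\in Y^*$ satisfying (16), (17) and*

$$
\frac{\partial^2L_2}{\partial x^2}\Big(\bar x,h,\lambda^1,\tfrac13\lambda^2\Big)[h,h]-\sigma\Big(\big(\lambda^1,\tfrac13\lambda^2\big),\mathcal T\Big)\ge0. \tag{19}
$$

*Proof* The set $\Lambda=\Lambda(h;M)$ is convex and weakly\* compact, and it is nonempty by Theorem 1. For $\lambda=(\lambda^1,\lambda^2)\in\Lambda$ and $w=(w^1,w^2)\in\mathcal T$, put

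$$
g(\lambda,w)=f''(0)[h,h]+\langle\lambda^1,F''(0)[h,h]-w^1\rangle+\tfrac13\langle\lambda^2,F'''(0)[h,h,h]-w^2\rangle.
$$

This is well defined because $F''(0)[h,h]-w^1\in M$. The function $g$ is affine in each argument and weakly\* continuous in $\lambda$. It suffices to find $\lambda\in\Lambda$ with $g(\lambda,\cdot)\ge0$ on $\mathcal T$, since any continuous extension of $\lambda^1$ to $Y$ then gives (16), (17) and (19).

*Step 1: for each $w\in\mathcal T$ there is $\lambda\in\Lambda$ with $g(\lambda,w)\ge0$.* Take $t_k$, $u^k$ and $q^k$ from (18), and put

$$
m=F''(0)[h,h]-w^1\in M,\qquad v=F'''(0)[h,h,h]-w^2,\qquad z^k=t_kh+\tfrac12t_k^2u^k.
$$

The inequality $\langle l,h\rangle\le0$ and Taylor's formula give

$$
\langle l,z^k\rangle\le o(t_k^2),\qquad F(z^k)-q^k=\tfrac12t_k^2m+\tfrac16t_k^3v+o(t_k^3). \tag{20}
$$

By (6) applied to $-m$, there are $\xi\in X$, $\beta>0$ and $q\in Q$ with $m+A\xi=\beta q$. Set

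$$
x^k=z^k+\tfrac12t_k^2\xi,\qquad r_k=t_k^{7/4}.
$$

The exponent is chosen so that $t_k^2=o(r_k)$ and $r_k^2/t_k=o(t_k^2)$. Since $q^k=O(t_k)$,

$$
F(x^k)=F(z^k)+\tfrac12t_k^2A\xi+O(t_k^3)=\big(1-\tfrac12\beta t_k^2\big)q^k+\tfrac12\beta t_k^2q+O(t_k^3).
$$

By convexity of $Q$, $\operatorname{dist}(F(x^k),Q)=O(t_k^3)=o(t_kr_k)$. Moreover, uniformly on $B_{r_k}(x^k)$,

$$
f(x)=\langle l,x\rangle+\tfrac12t_k^2f''(0)[h,h]+o(t_k^2).
$$

Thus (8) holds with some $\eta_k=\frac12t_k^2f''(0)[h,h]+o(t_k^2)$, and $\langle l,x^k\rangle+\eta_k\le O(t_k^2)=o(r_k)$. This verifies (7)–(9).

Let $\mu^k$ be given by Lemma 3. As $z^k\in B_{r_k}(x^k)$, we may evaluate (11) at the pair $(z^k,q^k)$. Using (20) and $t_k\|\mu^k\|\le C$, and dividing by $\frac12t_k^2$, we obtain

$$
\liminf_{k\to\infty}\Big(f''(0)[h,h]+\langle\mu^k,m\rangle+\tfrac13\langle t_k\mu^k,v\rangle\Big)\ge0.
$$

The cluster point $\lambda\in\Lambda$ from Lemma 4 therefore satisfies $g(\lambda,w)\ge0$.

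*Step 2: one $\lambda$ serves for all $w\in\mathcal T$.* Suppose not. By compactness of $\Lambda$, there are $w_1,\dots,w_n\in\mathcal T$ such that the compact convex set

$$
\{(g(\lambda,w_1),\dots,g(\lambda,w_n))\mid\lambda\in\Lambda\}
$$

misses $\mathbf R^n_+$. Strict separation gives $\theta_i\ge0$ with $\sum_i\theta_i=1$ and

$$
g\Big(\lambda,\sum_i\theta_iw_i\Big)=\sum_i\theta_i\,g(\lambda,w_i)<0\quad\forall\,\lambda\in\Lambda.
$$

Since $\sum_i\theta_iw_i\in\mathcal T$, this contradicts Step 1. □

The proof of the main result is complete, and it remains to compare (19) with the formula printed as [1, (84)]:

$$
\frac{\partial^2L_2}{\partial x^2}\Big(\bar x,h,\lambda^1,\tfrac13\lambda^2\Big)[h,h]-\sigma\big((\lambda^1,\lambda^2),\mathcal T\big)\ge0. \tag{21}
$$

The operator [1, (85)] contains the term $3F''(\bar x)[h,\xi]$. The separating functional in the original proof is therefore $(\lambda^1,\frac13\lambda^2)$, so that proof also leads to (19). In the following cases (19) implies (21).

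**Proposition 1** *The multipliers in Theorem 2 satisfy (21) whenever $\langle\lambda^1,F'(\bar x)h\rangle\le0$. This inequality holds if $R_Q(F(\bar x))$ is closed. It also holds if $\lambda^1\in N_Q(F(\bar x))$, and in particular if $M=Y$.*

*Proof* By (16), $\lambda^2$ is nonnegative on $\operatorname{im}A-R_Q(0)$, and hence vanishes on the subspace $M$. For $w\in\mathcal T$, relation (17) then gives

$$
\langle\lambda^2,w^1\rangle=\langle\lambda^2,Hh\rangle=-\langle l,h\rangle-\langle\lambda^1,Ah\rangle\ge0.
$$

Applying $\lambda^2$ to (18), we get $0\ge\langle\lambda^2,q^k\rangle\ge\frac16t_k^3\langle\lambda^2,w^2\rangle+o(t_k^3)$. Thus $\langle\lambda^2,w^2\rangle\le0$, and the $\sigma$-term in (21) does not exceed the one in (19).

For the remaining assertions, note that $Ah\in M\cap\operatorname{cl}R_Q(0)$ by (15). In each of the listed cases, $\lambda^1$ is nonpositive on this set. □

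## 7 An illustrative example

The following example shows that the factor $1/3$ in the $\sigma$-term of (19) cannot be replaced by any other number.

*Example 1* Let $X=\mathbf R^2$, $Y=\mathbf R^3$, and

$$
f(x)=x_2-x_1,\qquad F(x)=(x_1,x_2,x_1x_2),\qquad Q=\{y\mid y_2\ge0,\ y_3\ge y_1^2\}.
$$

The feasible set is $\{x\mid0\le x_1\le x_2\}$, so $\bar x=0$ is a solution. Take $h=(1,1)$ and $M=\operatorname{im}A=\{y\mid y_3=0\}$. Then

$$
H\xi=(0,0,\xi_1+\xi_2),\qquad A^{-1}(Q)=\{0\}\times\mathbf R_+.
$$

Hence $\operatorname{im}A+HA^{-1}(Q)=\{y\mid y_3\ge0\}$. Since $Q$ contains $(0,0,s)$ for all $s\ge0$, condition (5) holds. Also $\langle l,h\rangle=0$ and $tAh+\frac12t^2Hh=(t,t,t^2)\in Q$ for $t\ge0$. Thus $h\in\bar C_2(\bar x)$.

Consider the convex set

$$
\mathcal T=\big\{\big((2a,b,2),(0,0,12a)\big)\ \big|\ a,b\in\mathbf R\big\}.
$$

It lies in $\mathcal T^3(h;M)$. Indeed, each $w\in\mathcal T$ has $w^1\in Hh+M$, and for small $t>0$,

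$$
tAh+\tfrac12t^2w^1+\tfrac16t^3w^2+(0,0,a^2t^4)=\big(t+at^2,\ t+\tfrac12bt^2,\ (t+at^2)^2\big)\in Q.
$$

The equations in (16) and (17) force $\lambda^2=(0,0,-\beta)$ and $\lambda^1=(1+\beta,\beta-1,s)$ for some $\beta,s\in\mathbf R$. For any $\gamma\in\mathbf R$,

$$
\sigma\big((\lambda^1,\gamma\lambda^2),\mathcal T\big)=\sup_{a,b\in\mathbf R}\big\{(2+2\beta-12\gamma\beta)a+(\beta-1)b+2s\big\}.
$$

This is finite only when $\beta=1$ and $\gamma=1/3$. In particular, no multipliers satisfy (16), (17) and (21). On the other hand, $\lambda^1=(2,0,0)$ and $\lambda^2=(0,0,-1)$ satisfy (16) and (17), and give equality in (19).
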